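# The Limits of Averaging for Least Squares Regression: step length, burn-in, and model misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

For well-specified least squares regression with condition number $\kappa$, tail-averaged stochastic gradient descent (SGD) attains the minimax rate after about $\kappa$ samples. For mis-specified problems, Jain, Kakade, Kidambi, Netrapalli and Sidford require about $\rho\kappa$ samples, where the mismatch $\rho$ can be as large as the dimension. This paper determines how much of that loss averaging can recover.

We consider every method built from stochastic gradient steps of size at most $\Lambda$ and convex combinations with data-independent weights. This includes mini-batching, tail-averaging, model averaging and local SGD, under arbitrary schedules. We find the optimal worst-case variance of such methods up to universal constants, for all sample sizes above $C\kappa\log(2\kappa)$. With $\mu$ the strong convexity parameter, the burn-in $\rho\kappa$ cannot be improved while $\Lambda\le 1/(\rho\mu)$. Past that point it falls in proportion to $1/\Lambda$. The matching upper bound comes from a recursive averaging scheme that remains stable with steps far beyond the divergence threshold of gradient descent.

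The lower bound also holds instance by instance. For Gaussian inputs and steps up to $1/\|H\|$, every such method that contracts its initial error pays a second-order risk of order $\operatorname{Tr}(H^{-1})\operatorname{Tr}(\Sigma)/n^2$. This is tight up to logarithms.

## 1 Introduction and Problem Setup

Averaging is the usual way to make SGD accurate and parallel. One averages gradients within a batch, iterates along a run, or models across machines. Jain et al. (2018a) analyzed all three for least squares and met the same obstacle in each. When the label noise depends on the input, their step size shrinks by a mismatch factor $\rho_{\rm m}$, and the number of samples needed for the minimax rate grows by that factor.

They also gave an example in which constant-step SGD needs the smaller step. An example for one algorithm does not show whether the extra samples are necessary. Decaying steps, restarts from averages, or a better pattern of communication between machines might avoid them. We prove that none of these does. Among averaging methods, the only remedy is a longer step, and we determine how much longer it must be.

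### 1.1 Problem Setup and Notations

Write $\|v\|_A^2=v^\top Av$. The letters $c,C$ denote positive universal constants. For $(x,y)\sim\mathcal D$ with $x\in\mathbb R^d$, let $w^*$ minimize $L(w)=\frac12\mathbb E(y-\langle w,x\rangle)^2$, and put
$$H=\mathbb E[xx^\top],\qquad \epsilon=y-\langle w^*,x\rangle,\qquad \Sigma=\mathbb E[\epsilon^2xx^\top],\qquad \sigma^2=\operatorname{Tr}(H^{-1}\Sigma).$$
The excess risk of an estimator is $\mathcal E(\hat w)=\mathbb EL(\hat w)-L(w^*)$. The initial error is $\Delta_0=L(w_0)-L(w^*)$. The mismatch of Jain et al. (2018a) is
$$\rho_{\rm m}=d\|A\|/\operatorname{Tr}A,\qquad\text{where } HA+AH=\Sigma .$$
It lies in $[1,d]$ and equals $1$ for well-specified problems. Note that $\operatorname{Tr}A=\sigma^2/2$.

#### 1.1.1 Assumptions

Let $\mathcal P=\mathcal P(\mu,R^2,\tilde\kappa,\rho)$ be the set of distributions, in any dimension, that satisfy the following.

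- **(A1) Strong convexity:** $H\succeq\mu I$.
- **(A2) Fourth moments:** $\mathbb E[\|x\|^2xx^\top]\preceq R^2H$ and $\mathbb E[\|x\|_{H^{-1}}^2xx^\top]\preceq\tilde\kappa H$.
- **(A3) Mismatch:** $0<\sigma^2<\infty$ and $\rho_{\rm m}\le\rho$.

Set $\kappa=R^2/\mu$. The second part of (A2) holds automatically with $\tilde\kappa=\kappa$, which gives the setting of Jain et al. (2018a). Assumption (A2) implies $\|H\|\le R^2$ and $d\le\tilde\kappa$. We therefore take $1\le\rho\le\tilde\kappa\le\kappa$ throughout.

#### 1.1.2 Averaging Schemes

Let $g_t(w)=(\langle w,x\rangle-y)x$, evaluated on the $t$-th of $n$ independent samples. An *averaging scheme with cap $\Lambda$* sets $z_0=w_0$ and computes
$$w_t=\sum_{s=0}^{t-1}\pi_{ts}z_s\quad(1\le t\le n+1),\qquad z_t=w_t-\Lambda g_t(w_t)\quad(1\le t\le n).\tag{1}$$
It returns $\hat w=w_{n+1}$. Each row $\pi_{t\cdot}$ is a probability vector that does not depend on the samples or on $w_0$.

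A step $w_t-\gamma g_t(w_t)$ with $0\le\gamma\le\Lambda$ is a convex combination of $w_t$ and $z_t$. Hence (1) describes any procedure that repeatedly takes such steps from points it has already computed, or averages those points. In particular:

- A mini-batch step is an average of single-sample steps from one point.
- Tail-averaging, moving averages, restarts from averages, model averaging, local SGD and gossip are covered, with any step size and batch size schedules.
- The algorithms of Jain et al. (2018a), at the step sizes of their theorems, have cap $1/\|H\|$.
- The heavy ball method with step $\gamma$ and momentum $\theta^2$, where $0\le\theta<1$, has cap $\gamma/(1-\theta)^2$. Indeed, it can be written as $v_{t+1}=\theta v_t+(1-\theta)z_t$ and $w_{t+1}=\theta w_t+(1-\theta)v_{t+1}$.

#### 1.1.3 Optimal Error Rates and Burn-in

The minimax rate is of order $\sigma^2/n$. We say that a scheme has *variance factor* $V$ if
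$$\mathcal E(\hat w)\le\frac{\Delta_0}{16}+V\,\frac{\sigma^2}{n}\qquad\text{for all }\mathcal D\in\mathcal P\text{ and all }w_0.\tag{2}$$
This asks only for a constant reduction of the initial error. Let $V^*(n,\Lambda)$ be the infimum of $V$ over schemes with cap $\Lambda$. The *burn-in* is the sample size $n\ge\kappa$ from which the variance factor is bounded by a constant.

### 1.2 This Paper's Contributions

- We determine $V^*(n,\Lambda)$ up to universal constants (Theorem 1 and Table 1).
- We prove a lower bound on individual instances, valid even for weights tuned to the instance (Theorem 2). For Gaussian inputs it identifies the second-order risk up to logarithms.
- We show that the burn-in lower bound survives extrapolating the output. It also survives evaluating each sample at many points (Theorem 5).
- We give a scheme that attains the lower bound for long steps (Theorem 6). With $\Lambda\asymp1/\mu$, its work does not depend on the mismatch, and its number of serial updates is of the same order as for gradient descent.

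| Method | Cap $\Lambda$ | Burn-in |
|---|---|---|
| Tail-averaged SGD (Jain et al., 2018a) | $1/R^2$ | $O(\rho\kappa)$ |
| Every averaging scheme (this paper) | at most $1/(\rho\mu)$ | $\Omega(\rho\kappa)$ |
| Every averaging scheme (this paper) | between $1/(\rho\mu)$ and $1/\mu$ | $\Omega(\kappa/(\mu\Lambda))$ |
| Algorithm 1 (this paper) | at least $8/R^2$ | $O(\kappa/(\mu\Lambda)+\kappa\log(2\kappa))$ |

*Table 1: Burn-in when $\tilde\kappa=\kappa$.*

*Paper organization:* Section 2 reviews earlier work. Section 3 states the results, and Section 4 explains the two lemmas behind them. Full proofs are in the appendix.

## 2 Related Work

*Averaged SGD for least squares:* Polyak and Juditsky (1992) proved the asymptotic efficiency of iterate averaging. Finite-sample analyses include Bach and Moulines (2013), Défossez and Bach (2015), and Jain et al. (2017, 2018a). The last two quantify the effect of mis-specification. Zou et al. (2021) and Zhao et al. (2026) give instance-dependent lower bounds for constant-step averaged SGD. Ge et al. (2019) and Wu et al. (2022) study geometrically decaying steps, which we use in Lemma 4.

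*Limits of averaging:* Two recent papers are closest to ours. Jiang and Pananjady (2026) give quadratic problems on which, in simulations, averaged SGD misses the instance-optimal error at sample sizes where their variance-reduced method attains it. We prove such a gap for least squares, for every scheme of the form (1), and find its size. Shen and Li (2026) optimize output weights and batch sizes, even adaptively, along one SGD trajectory with prescribed steps. Their noise is additive, and they leave random sample Hessians open. The effect studied here arises from random sample Hessians.

*Methods outside the class:* Streaming SVRG (Frostig et al., 2015) and the method of Jiang and Pananjady (2026) avoid the mismatch factor by subtracting gradients. On quadratics, an extrapolated query can play a similar role (Arnold et al., 2019). Jain et al. (2018b) use the statistical condition number $\tilde\kappa$ to accelerate SGD. Chen et al. (2026) extend acceleration to mis-specified models, with a higher-order term proportional to $\operatorname{Tr}\Sigma$. Our lower bounds thus concern averaging and are not information-theoretic. The purpose of our algorithm is to show that they are tight.

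*Convex combinations and long steps:* Recursion (1) is a stochastic version of the general iteration of Mann (1953). The same convex form is used for Runge–Kutta methods by Shu and Osher (1988). Cominetti et al. (2014) analyze such iterations by reading their weights as probabilities. Long steps are known to accelerate deterministic gradient descent (Young, 1953; Agarwal et al., 2021; Altschuler and Parrilo, 2025). Here they serve to reduce variance. Algorithm 1 nests the extragradient idea of Korpelevich (1976), using a doubling identity of the kind found in scaling-and-squaring methods for matrix exponentials.

## 3 Main Results

The trade-off is governed by the sample size
$$n_\Lambda=\min\Big\{\rho\kappa,\ \frac{\tilde\kappa}{\mu\Lambda}\Big\}.$$

**Theorem 1.** *For every $\Lambda\ge1/R^2$ and $n\ge C\kappa\log(2\tilde\kappa)$,*
$$c\Big(1+\frac{n_\Lambda}{n}\Big)\le V^*(n,\Lambda)\le C\Big(1+\frac{n_\Lambda}{n}\Big).$$
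*The lower bound holds for all $\Lambda>0$ and $n\ge\kappa$. It is witnessed by a single distribution with bounded inputs and bounded noise, which depends on neither $n$ nor the weights.*

*Remarks:* For $\Lambda\le\tilde\kappa/(\rho R^2)$, the upper bound is attained by constant-step tail-averaged SGD. In this range, no averaging scheme improves the burn-in of Jain et al. (2018a) by more than a constant. When $\rho=\tilde\kappa=\kappa$, that burn-in is of order $\kappa^2$.

The hard distribution is simple. Half of its samples have all their features and a clean label. The other half have only the high-variance features and a noisy label.

### 3.1 Lower Bounds on Individual Instances

Use coordinates in which $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and consider the following condition.

- **(A4) Symmetry:** $\mathbb E[\epsilon\mid x]=0$, and $\mathbb E[x_i^2x_jx_k]=0$ for all $i$ and all $j\ne k$.

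The second part holds whenever the law of $x$ is invariant under sign changes of coordinates. Call a scheme *contracting* on $\mathcal D$ if $\|\mathbb E\hat w-w^*\|_H\le\frac14\|w_0-w^*\|_H$ for all $w_0$. Every scheme satisfying (2) is contracting: apply Jensen's inequality and scale $w_0-w^*$ to infinity.

**Theorem 2.** *Let $\mathcal D\in\mathcal P$ satisfy (A4). Every averaging scheme with cap $\Lambda$ that is contracting on $\mathcal D$ satisfies, from every $w_0$,*
$$\mathcal E(\hat w)\ge\frac{9\sigma^2}{32n}+\frac{\Gamma_\Lambda}{1024\,n^2},\qquad \Gamma_\Lambda=\sum_{i,j:\ 2\lambda_i\le\lambda_j\le1/\Lambda}\frac{\mathbb E[x_i^2x_j^2]}{\lambda_i\lambda_j}\cdot\frac{\Sigma_{jj}}{\lambda_i}.$$

The second term divides the noise in one direction by the curvature in another. For Gaussian inputs it has a closed form.

**Corollary 3.** *Let $x\sim\mathcal N(0,H)$, $\mathbb E[\epsilon\mid x]=0$ and $n\ge d$. Every contracting scheme with cap $\Lambda\le1/\|H\|$ satisfies*
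$$\mathcal E(\hat w)\ge\frac{\operatorname{Tr}(H^{-1}\Sigma)}{4n}+\frac{\operatorname{Tr}(H^{-1})\operatorname{Tr}(\Sigma)}{1024\,n^2}.$$

One schedule attains both terms up to logarithms on each such instance.

**Lemma 4.** *Let $\mathcal D$ be as in Corollary 3, let $n\ge3$, and suppose $h=n/\ln n\ge8d$. The last iterate of SGD with steps $\gamma_t=(1-1/h)^t/(4\operatorname{Tr}H)$, $0\le t<n$, satisfies*
$$\mathcal E(\hat w)\le\frac{\|H\|}{\mu}e^{-\mu h/(8\operatorname{Tr}H)}\Delta_0+\frac{2\operatorname{Tr}(H^{-1}\Sigma)}{h}+\frac{4\operatorname{Tr}(H^{-1})\operatorname{Tr}(\Sigma)}{h^2}.$$

*Two relaxations:* Neither of the following extensions of (1), taken alone, lowers the burn-in below order $n_\Lambda$.

**Theorem 5.** *Let $n\ge\kappa$.*

*(a) Suppose the output weights $\pi_{n+1,\cdot}$ may be any real numbers summing to one. Then (2) implies $V\ge c\,(1+n_\Lambda/n)^{2/3}$.*

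*(b) Suppose all weights are convex, but each sample may be used for steps from finitely many points, all computed from earlier samples. Then Theorem 2 and the lower bound of Theorem 1 hold unchanged.*

Part (a) covers extrapolation across checkpoints or across independent runs.

### 3.2 Removing the Mismatch via Long Steps and Recursive Averaging

Algorithm 1 has a base step $\gamma$, a number of levels $J\ge0$, a real batch parameter $B$, and $2M$ outer steps. For $0\le j\le J$, define
$$T_j=2^j\gamma,\qquad \beta_j=(1-\gamma/\Lambda)^{2^j},\qquad b_j=\big\lceil300\big(T_jR^2+(4/9)^{J-j}B\big)\big\rceil,$$
and write $T=T_J$.

> **Algorithm 1 (Recursive-Averaging-SGD)**
>
> $\mathrm{Step}_j(w)$:
> 1. Compute $u=\mathrm{Mid}_j(w)$.
> 2. Let $g$ be the mean of $b_j$ fresh stochastic gradients at $u$.
> 3. Return $u$ and $w^+=\beta_jw+(1-\beta_j)(u-\Lambda g)$.
>
> $\mathrm{Mid}_0(w)$: return $w$.
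>
> $\mathrm{Mid}_{j+1}(w)$: compute $(u,w^+)=\mathrm{Step}_j(w)$ and return $\dfrac{\beta_ju+\mathrm{Mid}_j(w^+)}{1+\beta_j}$.
>
> **Main loop:** set $v_0=w_0$, and $(u_k,v_{k+1})=\mathrm{Step}_J(v_k)$ for $0\le k<2M$.
>
> **Output:** $\hat w=\frac1M\sum_{k=M}^{2M-1}u_k$.

Every operation is a convex combination or a step of size $\Lambda$. So Algorithm 1 is an averaging scheme with cap $\Lambda$. It stores $O(J+1)$ vectors.

**Theorem 6.** *Assume (A1), (A2) and $\sigma^2<\infty$. Suppose that*
$$1/R^2\le\gamma\le1/\|H\|,\qquad T\le\min\{\Lambda/8,\ 1/\mu\},\qquad B\ge(J+1)TR^2.$$
*Then Algorithm 1 uses at most $4000MB$ samples in $2MT/\gamma$ mini-batches, and*
$$\mathcal E(\hat w)\le\frac{16\,e^{-MT\mu/4}}{(MT\mu)^2}\,\Delta_0+\frac{23\,\sigma^2}{MB}\max\Big\{1,\frac{\tilde\kappa}{B}\Big\}.$$

*Remarks:* The theorem needs neither (A4) nor a bound on $\rho_{\rm m}$. Let $\ell=\log(2+n\Delta_0/\sigma^2)$, and take $\gamma=1/\|H\|$, $\Lambda=8/\mu$, $T\asymp1/\mu$ and $M=\lceil C\ell\rceil$. The risk is then $O(\sigma^2/n)$ once $n\ge C\kappa\ell\log(2\|H\|/\mu)$, with $O(\ell\|H\|/\mu)$ serial updates. This removes the factor $\rho_{\rm m}$ from the sample requirement of the batch-doubling method of Jain et al. (2018a), without increasing the order of its depth.

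## 4 Proof Outline

*Why short steps fail:* Label noise displaces the query points in directions of high curvature $\lambda'$. The random matrix $xx^\top$ then turns this displacement into gradient noise in directions of low curvature $\lambda$.

The resulting risk is proportional to $\sum_{t,s}\nu_t^2S_{ts}^2$. Here $S_{ts}$ is the influence of sample $s$ on query $t$ at curvature $\lambda'$, and $\nu_t$ is the influence of sample $t$ on the output at curvature $\lambda$. When $\Lambda\lambda'\le1$, the matrix $S$ is the kernel of a Markov chain that moves backwards in time. A resolvent identity shows that $\nu$ is invariant for this chain up to an error $\lambda/\lambda'$. Such a chain must mostly make short jumps, so its influential queries average only a few samples.

**Lemma 7.** *Let $S$ be a strictly lower triangular $n\times n$ matrix with nonnegative entries and row sums at most one. Let $\nu,q$ be nonnegative row vectors such that*
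$$\nu\le\nu S+q\ \text{ entrywise},\qquad \|\nu\|_1\ge3/4,\qquad \|q\|_1\le\delta,$$
*where $0<\delta\le1/2$. Then $\sum_{t,s}\nu_t^2S_{ts}^2\ge1/(512\,\delta n^2)$.*

*Why long steps succeed:* With exact gradients, $\mathrm{Step}_j$ reproduces $2^j$ gradient descent steps of size $\gamma$, and $\mathrm{Mid}_j$ is a weighted average of the points visited. The gradient is affine, so the whole move can be recovered from the gradient at this average. Algorithm 1 uses its noisy inner queries to locate the average. It then makes the move with a fresh batch taken there.

To state the key estimate, define
$$\tau_j=\Lambda(1-\beta_j),\qquad P_j=(I-\gamma H)^{2^j},\qquad G_0=\gamma I,\qquad G_{j+1}=(\beta_jI+P_j)G_j,$$
$$\omega_j=(4/9)^{J-j}\min\{1,B/\tilde\kappa\},\qquad D_j=H+\frac{I}{T_j}+\frac{\omega_j}{T_j^2}H^{-1},\qquad a_j=\frac{T_j^2\sigma^2}{(4/9)^{J-j}B}.$$

**Lemma 8.** *Assume the hypotheses of Theorem 6, and translate so that $w^*=0$. For $0\le j\le J$ and fixed $w$, the error $e=\tau_j\mathrm{Mid}_j(w)-G_jw$ satisfies*
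$$\mathbb Ee=0,\qquad \mathbb E\|e\|_{D_j}^2\le\tfrac1{16}\|G_jw\|_H^2+a_j .$$

The norm changes with the level so that earlier errors contract. This keeps the constant $1/16$ independent of $J$.

## 5 Concluding Remarks

For averaging schemes, the worst-case cost of mis-specification is set by the longest step allowed. With the step sizes of Jain et al. (2018a), no arrangement of batches, averages and machines removes it.

Three questions remain. We do not know whether the logarithm in the condition $n\ge C\kappa\log(2\tilde\kappa)$ is needed. Our lower bounds concern expected risk, and constant-probability versions would require further work. Finally, the proofs use that the weights are independent of the samples, so they do not cover line searches or other adaptive rules.

## A Appendix

- Section A.1 expresses the risk of a scheme through its weights and proves Lemma 7.
- Section A.2 proves Lemma 8 and a bound for tail-averaged SGD.
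- Section A.3 deduces the results of Section 3.

### A.1 Lemmas for the lower bounds

Put $\eta_t=w_t-w^*$ and $\zeta_t=H\eta_t-g_t(w_t)$. The $\zeta_t$ are martingale differences. Let $\Pi=(\pi_{ts})_{1\le t,s\le n+1}$, with $\pi_{ts}=0$ for $s\ge t$. Define
$$K(\lambda)=\Lambda\lambda\big(I-(1-\Lambda\lambda)\Pi\big)^{-1}\Pi,\qquad p(\lambda)=\big(I-(1-\Lambda\lambda)\Pi\big)^{-1}(I-\Pi)\mathbf 1 .$$
Let $\nu(\lambda)=(K_{n+1,t}(\lambda))_{t\le n}$ be the output row.

**Lemma 9.**

1. *We have $p(\lambda)+K(\lambda)\mathbf 1=\mathbf 1$, and*
$$\eta_{t,i}=p_t(\lambda_i)\eta_{0,i}+\lambda_i^{-1}\sum_{s<t}K_{ts}(\lambda_i)\zeta_{s,i}.$$
2. *If $\lambda\le1/\Lambda$, each row of $K(\lambda)$ is nonnegative with sum at most one.*
3. *With $\alpha=\lambda/\lambda'$, we have $K(\lambda)=\alpha K(\lambda')+(1-\alpha)K(\lambda)K(\lambda')$.*

*If the output weights are signed, parts 1 and 3 still hold, and part 2 holds for the rows $t\le n$.*

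*Proof.* Write $F_\lambda=I-\Pi+\Lambda\lambda\Pi$. Then $p+K\mathbf 1=F_\lambda^{-1}F_\lambda\mathbf 1=\mathbf 1$.

Next, $z_t-w^*=(I-\Lambda H)\eta_t+\Lambda\zeta_t$ and $(\pi_{t0})_t=(I-\Pi)\mathbf 1$. Setting $\zeta_{n+1}=0$, coordinate $i$ of (1) reads
$$F_{\lambda_i}(\eta_{t,i})_t=(I-\Pi)\mathbf 1\,\eta_{0,i}+\Lambda\Pi(\zeta_{t,i})_t .$$
This proves part 1.

Since $\Pi$ is nilpotent, $F_\lambda^{-1}=\sum_k(1-\Lambda\lambda)^k\Pi^k$. So $K$ and $p$ are nonnegative when $\Lambda\lambda\le1$, and part 2 follows from part 1. The first $n$ rows do not involve the output weights.

Finally, all these matrices commute, and $F_\lambda^{-1}-F_{\lambda'}^{-1}=\Lambda(\lambda'-\lambda)\Pi F_\lambda^{-1}F_{\lambda'}^{-1}$. Multiplying by $\Lambda\lambda\Pi$ gives part 3. ∎

**Lemma 10.** *Under (A4), and also when the output weights are signed,*
$$2\mathcal E(\hat w)\ge\sum_i\frac{\Sigma_{ii}}{\lambda_i}\|\nu(\lambda_i)\|_2^2+\sum_{i,j}\frac{\operatorname{Var}(x_ix_j)\,\Sigma_{jj}}{\lambda_i\lambda_j^2}\sum_{s<t\le n}\nu_t(\lambda_i)^2K_{ts}(\lambda_j)^2 .\tag{3}$$

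*Proof.* In terms of the $t$-th sample, which is independent of $\eta_t$,
$$\zeta_{t,i}=\epsilon x_i-\sum_j(x_ix_j-H_{ij})\eta_{t,j}.$$
For fixed $i$, the variables $\epsilon x_i$ and $x_ix_j-H_{ij}$, $1\le j\le d$, are centered and pairwise uncorrelated by (A4). Therefore
$$\mathbb E\zeta_{t,i}^2=\Sigma_{ii}+\sum_j\operatorname{Var}(x_ix_j)\,\mathbb E\eta_{t,j}^2.\tag{4}$$
By Lemma 9 and orthogonality of martingale differences,
$$\mathbb E\eta_{t,j}^2\ge\lambda_j^{-2}\sum_{s<t}K_{ts}(\lambda_j)^2\,\mathbb E\zeta_{s,j}^2\ge\frac{\Sigma_{jj}}{\lambda_j^2}\sum_{s<t}K_{ts}(\lambda_j)^2.\tag{5}$$
Start from $2\mathcal E(\hat w)=\sum_i\lambda_i\mathbb E\eta_{n+1,i}^2$ and apply the first inequality of (5). Then substitute (4), and apply (5) once more. ∎

**Proof of Lemma 7.** Let $f_{ts}=\nu_tS_{ts}$. Its total mass is $\|\nu S\|_1\ge3/4-\delta\ge1/4$. The row sums of $S$ are at most one, so
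$$\sum_{t,s}(t-s)f_{ts}\le\sum_tt\,\nu_t-\sum_ss\,(\nu S)_s\le\sum_ss\,q_s\le\delta n .$$
Every term on the left is nonnegative. Hence the pairs with $t-s>8\delta n$ carry mass at most $1/8$.

The pairs with $1\le t-s\le8\delta n$ therefore carry mass at least $1/8$, and there are at most $8\delta n^2$ of them. By Cauchy–Schwarz, $\sum f_{ts}^2\ge(1/8)^2/(8\delta n^2)$. ∎

### A.2 Lemmas for the upper bounds

Assume the hypotheses of Theorem 6 and take $w^*=0$. The matrices below are functions of $H$, so they commute. From the definitions,
$$G_j=\gamma\sum_{k<2^j}\beta_0^{2^j-1-k}P_0^k,\qquad \tau_j=\gamma\sum_{k<2^j}\beta_0^k,\qquad \beta_j\ge1-T_j/\Lambda\ge\tfrac78 .$$
Also $\gamma(\Lambda^{-1}I-H)=P_0-\beta_0I$. It follows that
$$\begin{gathered}\tfrac78T_j\le\tau_j\le T_j,\qquad 0\preceq P_j\preceq e^{-T_jH},\qquad 0\preceq G_j\preceq T_jI,\\ HG_j\preceq I-P_j,\qquad (\Lambda^{-1}I-H)G_j=P_j-\beta_jI .\end{gathered}\tag{6}$$

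*One step.* Consider a call $(u,w^+)=\mathrm{Step}_j(w)$. Write $\tau_ju=G_jw+e$, and now let $\zeta=\tau_j(Hu-g)$. Given $u$, the vector $\zeta$ has mean zero. The update is $w^+=\beta_jw+(\Lambda^{-1}I-H)\tau_ju+\zeta$, so (6) gives
$$w^+=P_jw+(\Lambda^{-1}I-H)e+\zeta.\tag{7}$$

Let $N_j=G_j+\omega_jH^{-1}$. By (6), $N_j\preceq T_jI+\omega_jH^{-1}$ and $N_j\preceq2H^{-1}$. So (A2) gives, for fixed $u$,
$$\mathbb E\|\langle u,x\rangle x-\epsilon x\|_{N_j}^2\le2(T_jR^2+\omega_j\tilde\kappa)\|u\|_H^2+4\sigma^2 .$$
The batch size $b_j$ is at least $300(T_jR^2+\omega_j\tilde\kappa)$ and at least $300(4/9)^{J-j}B$. Hence
$$\mathbb E\|\zeta\|_{N_j}^2\le\tfrac1{150}\mathbb E\|\tau_ju\|_H^2+\tfrac1{75}a_j.\tag{8}$$

**Proof of Lemma 8.** We use induction on $j$. For $j=0$ we have $e=0$. Suppose the claim holds at level $j$, and put
$$X=\|G_jw\|_H^2,\qquad X'=\|G_jP_jw\|_H^2,\qquad W=\mathbb E\|e\|_{D_j}^2,\qquad Z=\mathbb E\|\zeta\|_{N_j}^2 .$$
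Since $\mathbb E\|\tau_ju\|_H^2\le X+W$, the claim at level $j$ and (8) give
$$W\le X/16+a_j,\qquad Z\le X/140+a_j/50.\tag{9}$$

Now let $j<J$, and let $e'=\tau_j\mathrm{Mid}_j(w^+)-G_jw^+$ be the error of the second recursive call. By (6) and (7),
$$G_jw^+=G_jP_jw+(P_j-\beta_jI)e+G_j\zeta.\tag{10}$$
Since $\tau_{j+1}=(1+\beta_j)\tau_j$, the error at level $j+1$ is
$$e^+=\beta_j(G_jw+e)+G_jw^++e'-G_{j+1}w=P_je+G_j\zeta+e' .$$
Each of the three terms is centered given the samples drawn before it. So $\mathbb Ee^+=0$, and their second moments add. We bound them in the norm of
$$D_{j+1}=H+\frac{I}{2T_j}+\frac9{16}\cdot\frac{\omega_j}{T_j^2}H^{-1}\preceq D_j .$$

- The inequality $(1+2s)e^{-2s}\le1$ gives $P_j^2(H+I/(2T_j))\preceq I/(2T_j)$. Thus $P_jD_{j+1}P_j\preceq\frac9{16}D_j$, and the first term contributes at most $\frac9{16}W$.
- By (6), $G_jD_{j+1}G_j\preceq\frac32N_j$. The second term contributes at most $\frac32Z$.
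- We have $\|P_j-\beta_jI\|\le1$ and $G_jHG_j\preceq N_j$, so (10) gives $\mathbb E\|G_jw^+\|_H^2\le X'+W+Z$. By the induction hypothesis, applied conditionally on $w^+$, the third term contributes at most $\frac1{16}(X'+W+Z)+a_j$.

Adding these bounds and using (9),
$$\mathbb E\|e^+\|_{D_{j+1}}^2\le\tfrac58W+2Z+\tfrac1{16}X'+a_j\le\tfrac1{16}\big(\tfrac78X+X'\big)+\tfrac{16}9a_j .$$
Here we used $\frac58+\frac{32}{140}\le\frac78$ and $1+\frac58+\frac1{25}\le\frac{16}9$.

Finally, $a_{j+1}=\frac{16}9a_j$ and $\beta_j^2=\beta_{j+1}\ge\frac78$. Since $\|G_{j+1}w\|_H^2\ge\beta_j^2X+X'$, the claim holds at level $j+1$. ∎

**Lemma 11.** *If $n\ge C\kappa$ and $\Lambda\ge1/R^2$, then $V^*(n,\Lambda)\le C(1+\rho\kappa/n)$.*

*Proof.* We use Theorem 1 of Jain et al. (2018a), with batch size one and the last half of the iterates averaged. It implies that, for a constant step $\gamma\le1/(\rho_{\rm m}R^2)$ and a universal constant $C_0$,
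$$\mathcal E(\hat w)\le C_0\Big(\frac{\Delta_0}{(\gamma\mu n)^2}+\frac{\sigma^2}n\Big).\tag{11}$$
Take $\gamma=4\sqrt{C_0}/(\mu n)$. For $n\ge C\kappa$, this is at most $1/(2R^2)$.

For the analysis only, add independent centered noise of variance $v=2\gamma R^2\rho\sigma^2/d$ to the labels. This changes the output by a vector that is centered given the original samples. So it can only increase the excess risk.

The added noise replaces $\Sigma$ by $\Sigma+vH$, $A$ by $A+vI/2$, and $\sigma^2$ by $\sigma^2+dv$. The new mismatch is
$$\frac{\rho_{\rm m}\sigma^2+dv}{\sigma^2+dv}\le1+\frac1{2\gamma R^2}\le\frac1{\gamma R^2}.$$
Thus (11) applies to the modified problem. It gives $\mathcal E(\hat w)\le\Delta_0/16+C_0(1+2\gamma R^2\rho)\sigma^2/n$. ∎

### A.3 Main Results

#### A.3.1 Proof of Theorem 2 and Corollary 3

By Lemma 9, $\mathbb E\eta_{n+1,i}=p_{n+1}(\lambda_i)\eta_{0,i}$. Contraction therefore gives $|p_{n+1}(\lambda_i)|\le1/4$, and so $\|\nu(\lambda_i)\|_1\ge3/4$. By Cauchy–Schwarz, the first sum in (3) is at least $9\sigma^2/(16n)$.

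Fix $i,j$ with $2\lambda_i\le\lambda_j\le1/\Lambda$, and put $\alpha=\lambda_i/\lambda_j\le1/2$. Let $S$ be the leading $n\times n$ block of $K(\lambda_j)$. By Lemma 9, the vectors $\nu(\lambda_i)$ and $\nu(\lambda_j)$ are nonnegative, $\|\nu(\lambda_j)\|_1\le1$, and
$$\nu(\lambda_i)=\alpha\,\nu(\lambda_j)+(1-\alpha)\,\nu(\lambda_i)S.\tag{12}$$
Apply Lemma 7 with $q=\alpha\nu(\lambda_j)$ and $\delta=\alpha$. The inner sum in (3) is at least $\lambda_j/(512\lambda_in^2)$. Since $i\ne j$, we have $\operatorname{Var}(x_ix_j)=\mathbb E[x_i^2x_j^2]$. Summing over these pairs proves Theorem 2.

For Gaussian inputs, $\mathbb E[x_i^2x_j^2]=\lambda_i\lambda_j$ when $i\ne j$. If $\Lambda\le1/\|H\|$, then
$$\Gamma_\Lambda=\operatorname{Tr}(H^{-1})\operatorname{Tr}(\Sigma)-\sum_{2\lambda_i>\lambda_j}\frac{\Sigma_{jj}}{\lambda_i}\ge\operatorname{Tr}(H^{-1})\operatorname{Tr}(\Sigma)-2d\sigma^2 .$$
Corollary 3 follows from $d\le n$ and $\frac9{32}-\frac1{512}\ge\frac14$. ∎

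#### A.3.2 Proof of Theorem 6

*Cost.* One call to $\mathrm{Step}_J$ draws one batch at level $J$ and $2^{J-1-j}$ batches at each level $j<J$. That is $2^J=T/\gamma$ batches. Since $T_jR^2\ge1$, we have $b_j\le301T_jR^2+300(4/9)^{J-j}B$. So one call uses at most
$$301TR^2(1+J/2)+300B\Big(1+\tfrac12\sum_{i\ge1}(8/9)^i\Big)\le1801B$$
samples. There are $2M$ calls.

*A potential function.* Take $w^*=0$ and drop the subscript $J$. Write $\tau u_k=Gv_k+e_k$. By (7),
$$v_{k+1}=Pv_k+\xi_k,\qquad \xi_k=(\Lambda^{-1}I-H)e_k+\zeta_k .$$
Both $(e_k)$ and $(\xi_k)$ are martingale difference sequences. Put $X_k=\mathbb E\|Gv_k\|_H^2$ and $\Psi_k=\mathbb E\|v_k\|_N^2$.

By (6) and $\omega\le1$,
$$(\Lambda^{-1}I-H)^2N\preceq(T^{-2}I+H^2)(G+\omega H^{-1})\preceq2D .$$
Lemma 8 shows that (9) holds at level $J$, so
$$\mathbb E\|\xi_k\|_N^2\le X_k/4+3a.\tag{13}$$

Next, $N(I-P^2)\succeq N(I-P)$. By (6) and $T\mu\le1$, the latter matrix dominates both $GHG$ and $(T\mu/2)N$. Averaging these two bounds and adding (13) gives
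$$\Psi_{k+1}\le(1-T\mu/4)\Psi_k-X_k/4+3a .$$
Consequently,
$$\Psi_M\le e^{-MT\mu/4}\Psi_0+3Ma,\qquad \sum_{k=M}^{2M-1}X_k\le4\Psi_M+12Ma.\tag{14}$$

*The output.* With sums over $M\le k<2M$, we have $M\tau\hat w=\sum_kGv_k+\sum_ke_k$. Let $Q_r=G\sum_{i<r}P^i$. Then
$$\sum_kGv_k=Q_Mv_M+\sum_kQ_{2M-1-k}\,\xi_k .$$
By (6), $0\preceq HQ_r\preceq I$, so $Q_rHQ_r\preceq H^{-1}\preceq N/\omega$. Orthogonality, Lemma 8, (13) and (14) give
$$\mathbb E\Big\|\sum_kGv_k\Big\|_H^2\le\frac{2\Psi_M+6Ma}{\omega},\qquad \mathbb E\Big\|\sum_ke_k\Big\|_H^2\le\frac{\Psi_M+7Ma}4 .$$
Therefore
$$\mathcal E(\hat w)=\tfrac12\mathbb E\|\hat w\|_H^2\le\frac{3\Psi_M+8Ma}{\omega M^2\tau^2}\le\frac{3e^{-MT\mu/4}\Psi_0+17Ma}{\omega M^2\tau^2}.$$

Since $B/\tilde\kappa\ge TR^2/\kappa=T\mu$ and $T\mu\le1$, we have $\omega\ge T\mu$. Hence
$$\Psi_0\le(T+\omega/\mu)\|w_0\|^2\le4\omega\Delta_0/\mu^2 .$$
Substituting this bound, $a=T^2\sigma^2/B$ and $\tau\ge\frac78T$ completes the proof. ∎

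#### A.3.3 Proof of Theorem 1

*Lower bound.* Write $m=n_\Lambda$. The one-dimensional problem with $x=\sqrt\mu$ and a uniform sign as its label lies in $\mathcal P$ and satisfies (A4). Theorem 2 with $w_0=w^*$ gives $V\ge9/32$. This suffices when $m<16\kappa$, because $n\ge\kappa$.

Suppose now that $m\ge16\kappa$. Since $m\le\rho\kappa\le\tilde\kappa\kappa$, we have $\tilde\kappa\ge16$. Set
$$d=\lfloor\tilde\kappa/4\rfloor,\qquad r=\lceil d\kappa/m\rceil,\qquad \lambda=\frac{m\mu}{4\tilde\kappa}.$$
These choices satisfy
$$d\ge\max\{4,\tilde\kappa/5\},\qquad r\le\frac d{16}+1\le\frac d2,\qquad r\le\frac{5\tilde\kappa\kappa}{4m},\qquad 4\mu\le\lambda\le\frac1{4\Lambda}.$$

Let $s_0,\dots,s_d$ be uniform signs and let $\chi$ be uniform on $\{0,1\}$, all independent. Define
$$x_i=\begin{cases}\sqrt\lambda\,s_i,&i\le r,\\ \sqrt{2\mu}\,\chi s_i,&i>r,\end{cases}\qquad\qquad y=\langle w^*,x\rangle+(1-\chi)s_0 .$$
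Then (A4) holds, and
$$H=\operatorname{diag}(\lambda I_r,\mu I_{d-r}),\qquad \Sigma=\operatorname{diag}(\tfrac\lambda2I_r,0),\qquad \sigma^2=r/2 .$$
The distribution lies in $\mathcal P$, because
$$\|x\|^2\le r\lambda+2d\mu\le\tfrac5{16}R^2+\tfrac12R^2,\qquad \|x\|_{H^{-1}}^2\le2d\le\tilde\kappa,\qquad \rho_{\rm m}=\frac dr\le\frac m\kappa\le\rho .$$

For $j\le r<i$ we have $\mathbb E[x_i^2x_j^2]=\mu\lambda$. Therefore
$$\Gamma_\Lambda=\sigma^2(d-r)\frac\lambda\mu\ge\sigma^2\cdot\frac{\tilde\kappa}{10}\cdot\frac m{4\tilde\kappa}=\frac{\sigma^2m}{40}.$$
Theorem 2 with $w_0=w^*$ gives $V\ge\frac9{32}+\frac m{40960\,n}$.

*Upper bound.* If $\Lambda<8/R^2$, then $n_\Lambda\ge\rho\kappa/8$ and Lemma 11 suffices.

Otherwise, run Algorithm 1 with $\gamma=1/R^2$ and the largest $J$ such that $T\le\min\{\Lambda/8,\tilde\kappa/R^2\}$. Then $T\mu\le1$ and $0\le J\le\log_2\tilde\kappa$. Take
$$M=\lceil16/(T\mu)\rceil,\qquad B=\frac n{4000M}\ge\frac{nT\mu}{68000}.$$
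The assumption $n\ge C\kappa\log(2\tilde\kappa)$ ensures that $B\ge(J+1)TR^2$. Theorem 6 then gives (2) with $V\le C(1+\tilde\kappa/(nT\mu))$.

By maximality of $J$,
$$\frac{\tilde\kappa}{T\mu}\le\max\Big\{\frac{16\tilde\kappa}{\mu\Lambda},\ 2\kappa\Big\}.$$
So $V\le C(1+\tilde\kappa/(n\mu\Lambda))$. Taking the better of this bound and Lemma 11 proves the theorem. ∎

#### A.3.4 Proof of Theorem 5

*(a)* The bound on the first sum in (3) did not use the signs of the weights. So $V\ge9/32$, which suffices when $m=n_\Lambda<16\kappa$.

Otherwise, take the distribution of Section A.3.3 with $w_0=w^*$. Put $\vartheta=\|\nu(\lambda)\|_1\ge3/4$ and $\alpha=\mu/\lambda=4\tilde\kappa/m$. The first sum in (3) is at least $\sigma^2\vartheta^2/n$, so $\vartheta\le\sqrt{2V}$.

Identity (12) still holds, and $S$ is still nonnegative with row sums at most one. Taking absolute values entrywise,
$$|\nu(\mu)|\le|\nu(\mu)|S+\alpha|\nu(\lambda)| .$$

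- If $\alpha\vartheta\le1/2$, apply Lemma 7 with $\delta=\alpha\vartheta$. Then (3) gives $V\vartheta\ge m/(40960n)$.
- If $\alpha\vartheta>1/2$, then $\vartheta>m/(8\tilde\kappa)\ge m/(8n)$. The same inequality follows from $V\ge9/32$.

In both cases $\sqrt2\,V^{3/2}\ge m/(40960n)$.

*(b)* Index the queries by $a$, and let $\mathcal I_t$ be the set of queries that use sample $t$. Lemma 9 holds as stated for matrices indexed by queries.

For any fixed coefficients $c_a$, the sum $\sum_{a\in\mathcal I_t}c_a\zeta_{a,i}$ is centered given the earlier samples. As in (4), its second moment is
$$\Big(\sum_{a\in\mathcal I_t}c_a\Big)^2\Sigma_{ii}+\sum_j\operatorname{Var}(x_ix_j)\,\mathbb E\Big(\sum_{a\in\mathcal I_t}c_a\eta_{a,j}\Big)^2 .$$
Apply this first to the martingale expansion of the output, with $c_a=\nu_a(\lambda_i)$. Apply it again to the expansion of each $\sum_{a\in\mathcal I_t}\nu_a(\lambda_i)\eta_{a,j}$. This yields (3) with $\nu_t(\lambda_i)$ and $\nu_t(\lambda_i)K_{ts}(\lambda_j)$ replaced, respectively, by
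$$\bar\nu_t(\lambda_i)=\sum_{a\in\mathcal I_t}\nu_a(\lambda_i),\qquad f_{ts}=\sum_{a\in\mathcal I_t,\ a'\in\mathcal I_s}\nu_a(\lambda_i)K_{aa'}(\lambda_j).$$

Contraction still gives $\sum_t\bar\nu_t(\lambda_i)\ge3/4$. For $2\lambda_i\le\lambda_j\le1/\Lambda$, set $S_{ts}=f_{ts}/\bar\nu_t(\lambda_i)$, with $0/0=0$. This matrix is strictly lower triangular and nonnegative, with row sums at most one. Summing part 3 of Lemma 9 over $\mathcal I_s$ gives (12) for $\bar\nu$. The rest of Section A.3.1 and the lower bound in Section A.3.3 are unchanged. ∎

#### A.3.5 Proof of Lemma 4

Let $\phi_{t,i}$ be the mean squared error in coordinate $i$ after $t$ steps, and let $E_t=\sum_i\lambda_i\phi_{t,i}$. The excess risk is $E_n/2$. For Gaussian inputs, $\operatorname{Var}(x_ix_j)=\lambda_i\lambda_j(1+\delta_{ij})$. Thus (4) gives
$$\phi_{t+1,i}=(1-2\gamma_t\lambda_i+2\gamma_t^2\lambda_i^2)\phi_{t,i}+\gamma_t^2(\Sigma_{ii}+\lambda_iE_t).\tag{15}$$
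The solution is the sum of a bias part, with $\Sigma=0$, and a variance part, with $\phi_0=0$.

*Bias.* Since $\gamma_t\operatorname{Tr}H\le1/4$, summing (15) over $i$ gives $\sum_i\phi_{t+1,i}\le(1-\gamma_t\mu)\sum_i\phi_{t,i}$. Also $\sum_{t<n}\gamma_t\ge\gamma_0h(1-1/n)\ge h/(8\operatorname{Tr}H)$. This yields the first term of the lemma.

*Variance.* Define
$$f_{t,i}=\frac{\gamma_t}{\lambda_i}+\frac1{h\lambda_i^2},\qquad \tilde f_{t,i}=\gamma_t^2+\frac2hf_{t,i},\qquad U=\frac{2\sigma^2}h+\frac{8\operatorname{Tr}(H^{-1})\operatorname{Tr}\Sigma}{h^2}.$$
From $\gamma_{t+1}=(1-1/h)\gamma_t$ we obtain
$$(1-\gamma_t\lambda_i)f_{t,i}+\gamma_t^2=f_{t+1,i},\qquad (1-\gamma_t\lambda_i)\tilde f_{t,i}+\gamma_t^3\lambda_i\le\tilde f_{t+1,i}.\tag{16}$$

We claim that $\phi_{t,i}\le(\Sigma_{ii}+\lambda_iU)f_{t,i}+2\operatorname{Tr}(\Sigma)\tilde f_{t,i}$. This is clear for $t=0$. If it holds at time $t$, then $\gamma_t\operatorname{Tr}H\le1/4$ and $d/h\le1/8$ give
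$$\begin{aligned}E_t&\le\gamma_t\operatorname{Tr}\Sigma+\frac{\sigma^2}h+U\Big(\gamma_t\operatorname{Tr}H+\frac dh\Big)+2\operatorname{Tr}(\Sigma)\Big(\gamma_t^2\operatorname{Tr}H+\frac{2\gamma_td}h+\frac{2\operatorname{Tr}(H^{-1})}{h^2}\Big)\\&\le2\gamma_t\operatorname{Tr}\Sigma+U .\end{aligned}$$
Insert this into (15), bound the first coefficient there by $1-\gamma_t\lambda_i$, and use (16). This proves the claim at time $t+1$.

Finally, $\gamma_n\le\gamma_0/n$ and $\operatorname{Tr}\Sigma\le\sigma^2\operatorname{Tr}H$. Hence the variance part satisfies $E_n/2\le\sigma^2/(4n)+U/2$, which gives the remaining two terms. ∎
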